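# THE PRICE OF OVERLAP ON INTENT BELIEFS: AN EXACT EXPONENT FOR TWO BINARY SLOTS AND ITS ORDER FOR MANY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighting logged dialogues by an intent belief helps only if the logs reach the beliefs that a new controller reaches. The analysis of the IM-DR estimator assumes this overlap. We determine how much of it is guaranteed in a slot-filling model.

The intent has $M$ independent binary slots, each answer is correct with known probability $(1+\delta)/2$, and the mean rating is an unknown function of the final belief. A known logger asks a uniformly random number of questions up to $T$, choosing every slot with probability at least $\alpha$. Let $H=\min\{T,\lfloor\delta^{-2}\rfloor\}$ be large, and consider candidates whose final answer tallies are $O(\sqrt H)$. For two slots and the worst pair of controllers, the minimax mean squared error from $n$ conversations has order

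$$\min\{1,\;TH^{\beta-1}/n\},\qquad \beta=\frac{\pi}{4\arcsin\sqrt\alpha}.$$

We also obtain matching bounds given a user model whose rating error is small or Lipschitz. The proof identifies the worst logger and computes its coverage exactly. For any fixed $M\ge2$, upper and lower bounds hold with exponents of order $\sqrt{M/\alpha}$.

## 1 INTRODUCTION

Two assistants can ask the same kinds of questions and still finish with different beliefs. One settles each part of a request in turn, while the other keeps moving between parts. If the user's rating depends on what the assistant knows at the end, logs from the second may say little about the first.

Anonymous (2027) propose IM-DR, a doubly robust estimator for off-policy evaluation (OPE) that weights a summary of the intent belief. Their variance bound replaces an exponential product of action ratios by a bound $W_{\max}$ on the occupancy ratio. As they point out, this bound is assumed in the theory and enforced by clipping in the experiments. The size of the real gain is therefore open. The ratio might be bounded, or it might conceal the original exponential.

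For binary slots, and beliefs in a bounded range, the answer lies between these extremes. Over the time needed to settle a slot, a Bayesian belief has little drift. The logger mainly controls which coordinate fluctuates, and this lets it avoid a belief only to a polynomial extent. We compute the degree of that polynomial and show that every estimator must pay it.

- **An exact formula.** For two slots, the smallest probability of reaching a given belief is, up to an explicit likelihood factor, a survival probability for a random walk in a quadrant (Theorem 1). Mostly asking about the more uncertain slot is the worst way to cover the uniform belief. The worst occupancy ratio at turn $t$, over tallies of size $O(\sqrt t)$, has order $t^{\beta-1/2}$ (Corollary 2).
- **Coverage for many slots.** For $M$ slots, the coverage exponent is at most $\sqrt{2M/\alpha}$ (Theorem 3). This extends to history-dependent replies in any alphabet, provided that they are weakly and comparably informative and concern only the slot asked.
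- **A minimax bound.** In the model of the abstract, we determine the two-slot risk up to constants. For $M\ge3$, our upper and lower exponents differ by a factor of at most $3\sqrt2$ (Theorem 4).

The lower bound persists with an exact posterior, a Markov belief state, known weights and logged intents. Its candidate simply settles one slot after another. For scale, $\beta=1$ at $\alpha=1/2$, $\beta=3/2$ at $\alpha=1/4$, and $\beta\approx3.48$ at $\alpha=0.05$.

## 2 BACKGROUND AND NOTATION

**Conversations with slot intents.** The intent $z$ is uniform on $\{-1,1\}^M$, with $M\ge2$. A question about slot $i$ independently receives the answer $z_i$ with probability $(1+\delta)/2$, and $-z_i$ otherwise. Here $0<\delta\le1/2$. Controllers see the history but not $z$. The *tally* $X_t\in\mathbb Z^M$ sums the first $t$ answers slot by slot.

**The belief.** Put $\lambda=\operatorname{artanh}\delta$, and let $P^0$ denote the law in which answers are fair coins. Since $1\pm\delta=\sqrt{1-\delta^2}\,e^{\pm\lambda}$, under any controller a history of $t$ questions has likelihood ratio

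$$\frac{dP}{dP^0}=(1-\delta^2)^{t/2}\prod_{i=1}^M\cosh(\lambda X_{t,i}).\tag{1}$$

The posterior has independent slots with log-odds $2\lambda X_{t,i}$. The next answer about slot $i$ has conditional mean $\delta\tanh(\lambda X_{t,i})$. Thus the tally encodes the exact belief and is a Markov state. Settling a slot takes about $\delta^{-2}$ questions, so we call $H=\min\{T,\lfloor\delta^{-2}\rfloor\}$ the *effective horizon*.

**Logs and values.** For $0<\alpha\le1/M$, an *$\alpha$-rule* chooses each slot with conditional probability at least $\alpha$ after every history. Each conversation ends with a rating $Y\in\{0,1\}$. Let $\mu_b$ and $\mu_\pi$ be the laws of the final tally under the logger $b$ and the candidate $\pi$. We estimate $V(\pi)=\mathbb E_\pi Y$ from $n$ independent logs. Known turn costs would add a known constant, so we omit them.

**Conventions.** Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $M$, $\alpha$ and a range parameter $K\ge1$. The same applies to $\asymp$ and to "large". We write

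$$\beta(\alpha)=\frac{\pi}{4\arcsin\sqrt\alpha}.$$

## 3 RELATED WORK

**Overlap in OPE.** Marginalised estimators have polynomial guarantees when occupancy ratios are bounded (Xie et al., 2019; Kallus & Uehara, 2020). Mehrabi & Wager (2024) weaken boundedness to a tail assumption. For partially observed problems, Zhang & Jiang (2024) introduce belief coverage conditions, and Zhu & Lu (2026) use coverings of belief space. Hu & Wager (2023) obtain a minimax exponent from action overlap and mixing, but a fixed intent does not mix.

Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for history-dependent loggers that can erase the hidden state. Our loggers can only query it, and we derive belief coverage from their action probabilities. The passage from coverage to an estimation rate is standard; our exponent plays the role of the transfer exponent of Kpotufe & Martinet (2021).

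**Controlled martingales.** The closest mathematical work is Armstrong & Zeitouni (2016), which builds on Armstrong & Trokhimtchouk (2010). Under ellipticity and reachability conditions, they show that the extremal probabilities of steering a martingale into a fixed ball decay polynomially. Polynomial decay is therefore not new here. Their exponent is a nonlinear eigenvalue, which is generally not explicit. Peres, Popov & Sousi (2012) prove recurrence for a walk that strongly favours its largest coordinate, the opposite of our extremal rule.

To our knowledge, the exact solution for two coordinates and the order $\sqrt{M/\alpha}$ are new. The square root depends on the slot structure. A diffusion allowed to rotate its covariance can keep radial variance $\alpha$ and total variance one. Its norm is then a rescaled Bessel process of dimension $1/\alpha$, with the larger exponent $1/(2\alpha)$.

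**Borrowed tools.** Theorem 1 is a two-dimensional duality between reflection and absorption in the sense of Siegmund (1976). We use the cone asymptotics of Denisov & Wachtel (2015). Estimates of the kind in Lemma A.1 go back to Varopoulos (1999). Lemma A.2 uses a product version of the barrier method of Krylov & Safonov (1980).

## 4 METHOD: BINNED WEIGHTS AND A HARD PAIR OF CONTROLLERS

**The estimator.** Let $\hat f(x)$ be a user model's predicted rating at final tally $x$. Partition $\mathbb Z^M$ into cubes with $k$ sites per side, and let $Q(x)$ be the cube containing $x$. With logged final tallies $X^{(j)}$, define

$$\hat V_k=\sum_x\mu_\pi(x)\hat f(x)+\frac1n\sum_{j=1}^n\frac{\mu_\pi(Q(X^{(j)}))}{\mu_b(Q(X^{(j)}))}\big(Y_j-\hat f(X^{(j)})\big).\tag{2}$$

This is the marginalised doubly robust correction used by IM-DR, applied to the final rating and pooled over lengths. The first sum alone is the simulator-only estimate.

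**The hard candidate.** Set $N=\lfloor\sqrt{H/(2M)}\rfloor$. The candidate asks about the first slot with $|X_i|<N$. It closes when no such slot remains, or after $T$ questions. It often ends at the single tally $y^\star=(N,\dots,N)$.

**The hard logger.** Group the slots into pairs. At each turn, choose each pair with probability $2/M$, and any leftover slot with probability $1/M$. Within a pair, ask about the slot with smaller $|X_i-N|$ with probability $1-M\alpha/2$, breaking ties by index. Otherwise ask about the other slot. This is an $\alpha$-rule. It tends to disturb whichever coordinate is already close to $y^\star$.

## 5 THEORY

We first state the coverage results and then their statistical consequence. Appendix A contains the full proofs.

Let $Z$ be the random walk on $\mathbb Z^2$ that takes each step $\pm(1,1)$ with probability $\alpha/2$ and each step $\pm(1,-1)$ with probability $(1-\alpha)/2$. Let $\tau$ be the first time that a coordinate of $Z$ is zero. Write $\mathbb P_j$ for its law started at $(j,j)$.

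**Theorem 1 (The worst two-slot logger).** *Let $M=2$ and $y\in\mathbb Z^2$. Let $t,\ell\ge0$ be integers with $y_1+y_2+t\equiv\ell\pmod2$. Then*

$$\min_{\alpha\text{-rules}}P^0\big(\|X_t-y\|_1\le\ell\big)=\mathbb P_{\ell+1}\big(\tau>t,\ Z_{t,1}>|y_1+y_2|,\ Z_{t,2}>|y_1-y_2|\big).\tag{3}$$

*One rule attains the minimum for all such $t$ and $\ell$: with probability $1-\alpha$, ask about the slot with smaller $|X_i-y_i|$.*

*Proof sketch.* After a rotation by 45 degrees, the difference between asking the two slots is a mixed second difference of the value function. For the right side of (3), this difference is a transition probability of the killed walk. Its sign is therefore known, which resolves the minimum in the Bellman equation. □

For the other parity, the event on the left of (3) is the one with radius $\ell-1$. By (1), when $\ell=0$ the same rule is also worst for every $\delta$.

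**Corollary 2 (The overlap constant).** *Let $M=2$, and let $d_t^\pi$ be the law of $X_t$ when a rule $\pi$ asks $t$ questions. For large $t$ and every $\delta$,*

$$\sup_{\alpha\text{-rules }b}\ \sup_\pi\ \max_{\substack{\|x\|_1\le K\sqrt t\\ x_1+x_2\equiv t\ (\mathrm{mod}\ 2)}}\frac{d_t^\pi(x)}{d_t^b(x)}\asymp t^{\beta(\alpha)-1/2}.$$

Thus, on the state formed by the turn and the exact belief, action overlap cannot supply a constant $W_{\max}$. It does supply a polynomial one on this range.

**Theorem 3 (Coverage for many slots).** *Let $X$ be an adapted process in $\mathbb R^M$ with $X_0=0$. Suppose each increment $\Delta$ changes at most one coordinate and, for every $i$,*

$$|\Delta_i|\le1,\qquad \mathbb E[\Delta_i^2\mid\text{past}]\ge\alpha,\qquad \big|\mathbb E[\Delta_i\mid\text{past}]\big|\le H^{-1/2}.\tag{4}$$

*There is a constant $k_0$ such that, for large $H$, all $t\in[H/2,H]$, $\|y\|_\infty\le K\sqrt H$ and $k_0\le k\le\sqrt H$,*

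$$P\big(\|X_t-y\|_\infty\le k\big)\ge c\,(k^2/H)^{\sqrt{2M/\alpha}}.$$

The tally satisfies (4) under any $\alpha$-rule. The theorem also covers richer users. Suppose the law of a reply about slot $i$ depends on $z_i$ and the history, but on no other slot. Suppose its log-likelihood ratio $\Lambda$ satisfies $|\Lambda|\le\delta$ and $\mathbb E[\Lambda^2\mid\text{history},i,z_i]\ge\kappa\delta^2$. The identities $\mathbb E[e^{\mp\Lambda}\mid z_i=\pm1]=1$, conditional on the history and slot, bound the mean of $\Lambda$ by $\delta^2$ in absolute value. Hence the posterior log-odds divided by $\delta$ satisfy (4), with $\kappa\alpha$ in place of $\alpha$.

We now return to the reply model of Section 2.

**Assumption 1 (Logger).** The logger follows an $\alpha$-rule and is stopped after an independent number of questions, uniform on $\{1,\dots,T\}$.

**Assumption 2 (Candidate).** The candidate asks at most $T$ questions, and its final tally lies in $B=[-K\sqrt H,K\sqrt H]^M$.

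When $T\ge\delta^{-2}$, Assumption 2 caps the final log-odds at about $2K$.

**Assumption 3 (Ratings and user model).** The mean of $Y$ given the history is $f(\text{final tally})$. A function $\hat f:\mathbb Z^M\to[0,1]$ is given. Its error $g=f-\hat f$ satisfies

$$|g|\le\varepsilon,\qquad |g(x)-g(x')|\le L\|x-x'\|_1/\sqrt H,$$

where $\varepsilon\in(0,1]$ and $L\in[1,\infty]$. Taking $\varepsilon=1$ and $L=\infty$ leaves $f$ unrestricted.

Under these assumptions, define

$$\mathcal R=\sup_{b,\pi,\hat f}\ \inf_{\hat V}\ \sup_{\text{rating laws}}\mathbb E\big(\hat V-V(\pi)\big)^2.$$

The estimator knows $\delta,b,\pi,\hat f,\varepsilon,L$ and sees all logged histories, ratings and intents. Put $n'=nH/T$ and

$$\Phi(\beta)=\min\Big\{\varepsilon^2,\ \frac{H^\beta}{n'},\ \Big(\frac{L^{2\beta}}{n'}\Big)^{1/(1+\beta)}\Big\}.$$

**Theorem 4 (Minimax risk).** *Under Assumptions 1–3, for large $H$ and all $n,\varepsilon,L$,*

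$$c\,\Phi(\beta_-)\le\mathcal R\le C\,\Phi(\beta_+).$$

*For $M=2$, $\beta_-=\beta_+=\beta(\alpha)$. For $M\ge3$,*

$$\beta_+=\sqrt{2M/\alpha},\qquad \beta_-=\lfloor M/2\rfloor\,\beta(M\alpha/2)+\tfrac12(M\bmod2)\ \ge\ \tfrac13\sqrt{M/\alpha}.$$

*The upper bound is attained by (2) or by the simulator-only estimate. The lower bound holds for the controllers of Section 4.*

The three terms correspond to trusting the simulator, weighting the exact belief, and weighting a binned belief. For two slots, no estimator improves on the best of these bounds by more than a constant. In particular, when $L=\infty$, beating the simulator's error by more than a constant factor requires order $TH^{\beta-1}/\varepsilon^2$ logs. When $T\le\delta^{-2}$, this is $T^\beta/\varepsilon^2$, and the degree grows like $\pi/(4\sqrt\alpha)$ as exploration decreases.

**Limitations.** Theorem 4 assumes independent binary slots, a known reply law and uniformly distributed log lengths. It does not directly cover the IM-DR testbed, which has three-valued slots and heterogeneous users. For richer users, Theorem 3 gives coverage only. The bounds concern the worst logger, and we do not track their multiplicative constants.

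Some range restriction is necessary in Corollary 2. For fixed $\delta$, always asking slot 1 makes $|X_{t,1}|\ge3\delta t/4$ typical. By Hoeffding's inequality, that event is exponentially rare under uniform logging.

## 6 CONCLUSION

In the binary slot model, weighting the intent belief reduces the cost of evaluating bounded-range candidates to a polynomial in the horizon. Exploration determines the worst-case degree, and no choice of estimator removes it. We found the exponent exactly for two slots and up to a universal factor for more. Its exact value for $M\ge3$ remains open.

## A PROOFS

### A.1 PROOF OF THEOREM 1

Write $x=X-y$, $u=x_1+x_2$ and $v=x_1-x_2$. Then $\|x\|_1=\max\{|u|,|v|\}$. Asking slot 1 moves $(u,v)$ by $\pm(1,1)$, and asking slot 2 moves it by $\pm(1,-1)$. Let $A_1,A_2$ be the corresponding averaging operators.

By dynamic programming, the minimal probability with $t$ questions left, at points with $u\equiv v\equiv\ell+t\pmod 2$, is the unique solution of

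$$G_0=\mathbf 1\{|u|,|v|\le\ell\},\qquad G_{t+1}=\min_{p\in[\alpha,1-\alpha]}\big(pA_1+(1-p)A_2\big)G_t.\tag{5}$$

We construct this solution. For $r,s\ge0$, let $q_t(r,s)=\mathbb P_{\ell+1}(\tau>t,\ Z_t=(r,s))$. This vanishes on the axes. Extend it to $\mathbb Z^2$ so that it is odd in each variable. Its support is finite and lies in $r\equiv s\equiv\ell+t+1$. For $u\equiv v\equiv\ell+t$, set

$$G_t(u,v)=\sum_{r>u,\ s>v}q_t(r,s).$$

Oddness and parity make $G_t$ even in each variable. Moreover,

$$G_t(u,v)=\mathbb P_{\ell+1}(\tau>t,\ Z_{t,1}>u,\ Z_{t,2}>v)\qquad\text{for }u,v\ge-1.\tag{6}$$

In particular, $G_0$ is as required in (5).

Now let $u\equiv v\equiv\ell+t+1$. Inclusion–exclusion gives

$$(A_1-A_2)G_t(u,v)=\tfrac12q_t(u,v).$$

This is nonnegative when $uv\ge0$ and nonpositive when $uv\le0$. Since $uv=x_1^2-x_2^2$, the stated rule attains the minimum in (5).

For $u,v\ge0$, that minimum is $\mathbb E\,G_t((u,v)-\zeta)$, where $\zeta$ is one step of $Z$. By (6), it equals

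$$\mathbb P_{\ell+1}(\tau>t,\ Z_{t+1,1}>u,\ Z_{t+1,2}>v).$$

On this event $Z_{t+1}$ has positive coordinates, so $\tau>t+1$. The probability is therefore $G_{t+1}(u,v)$. Reflecting either coordinate preserves $G_t$ and exchanges $A_1$ with $A_2$, so (5) also holds in the other quadrants. Evaluating at $x=-y$ proves (3). □

### A.2 QUADRANT ESTIMATES

In this subsection and the next, $\beta=\beta(\alpha)$. For $R>0$, define

$$S(j,t)=\mathbb P_j(\tau>t),\qquad F_R(j,t)=\mathbb P_j\big(\tau>t,\ \min_iZ_{t,i}>R\sqrt t\big).$$

We use Theorems 1 and 3 and Example 2 of Denisov & Wachtel (2015), in the following form. Consider a planar walk with bounded centred steps, unit coordinate variances and correlation $\varrho\in(-1,1)$. Start it at a point from which it can travel arbitrarily far along the diagonal inside the positive quadrant. Its probability of staying in the quadrant for $t$ steps is asymptotic to a positive constant times $t^{-\pi/(2\arccos(-\varrho))}$. Conditional on staying, its position divided by $\sqrt t$ converges to a law with positive density on the quadrant.

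Here $\varrho=2\alpha-1$ and $\arccos(1-2\alpha)=2\arcsin\sqrt\alpha$. Hence there are positive integers $t_R$ and constants $c_R>0$ with

$$S(1,t)\le Ct^{-\beta}\quad(t\ge1),\qquad F_R(1,t)\ge c_Rt^{-\beta}\quad(t\ge t_R).\tag{7}$$

We need versions that are uniform in the starting point.

**Lemma A.1.** *For integers $j,t\ge1$ and real $k\ge0$,*

$$\mathbb P_j\big(\tau>t,\ \|Z_t-Z_0\|_\infty\ge k\sqrt t\big)\le C(j^2/t)^\beta e^{-ck^2}.\tag{8}$$

*For $t\ge t_R$ and $1\le j\le\sqrt t$,*

$$F_R(j,t)\ge c_R'(j^2/t)^\beta,\tag{9}$$

*where $c_R'>0$ depends only on $R$ and $\alpha$.*

*Proof.* Raising either starting coordinate, with the steps held fixed, preserves the events defining $S$ and $F_R$. Take $m=t_1j^2$, where $t_1$ is the threshold in (7) for $R=1$. The Markov property gives

$$S(1,t)\ge S(1,m+t)\ge F_1(1,m)S(j,t).$$

By (7), $S(j,t)\le C(j^2/(t+1))^\beta$, and this bound also holds for $t=0$. This proves (8) for $k\le1$.

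For $k>1$, put $s_i=\lfloor t2^{-i}\rfloor$. Since $\sum_{i\ge0}2^{-i/4}<7$, the event in (8) implies that, for some $i$,

$$\tau>s_{i+1}\qquad\text{and}\qquad\|Z_{s_i}-Z_{s_{i+1}}\|_\infty\ge k\sqrt t\,2^{-i/4}/7.$$

These two events are independent. The first has probability at most $C(2^{i+1}j^2/t)^\beta$. By Hoeffding's inequality, the second has probability at most $4\exp(-k^22^{i/2}/98)$. Summing over $i$ proves (8).

For (9), let $A$ be a large integer. If $j\le A$, use $F_R(j,t)\ge F_R(1,t)$. Otherwise put $m=\lfloor(j-1)^2/A^2\rfloor$. Then $j^2/(8A^2)\le m\le t$ and $1+A\sqrt m\le j$.

Start at $(1,1)$ and split according to $k=\lfloor\|Z_m-Z_0\|_\infty/\sqrt m\rfloor$. If $k<A$, both coordinates of $Z_m$ are at most $j$. In every case they are at most $(k+2)\sqrt m$. Monotonicity, (7) and (8) give

$$c_R(2t)^{-\beta}\le F_R(1,m+t)\le Cm^{-\beta}F_R(j,t)+Ct^{-\beta}\sum_{k\ge A}(k+2)^{2\beta}e^{-ck^2}.$$

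Choose $A$, depending only on $R$ and $\alpha$, so that the last term is at most half the left side. Rearranging proves (9). □

### A.3 PROOF OF COROLLARY 2

The factor (1) depends only on $(t,X_t)$, so it cancels from the ratio. We may therefore work under $P^0$.

Under every rule, $X_{t,1}+X_{t,2}$ is a simple random walk. Hence $d_t^\pi(x)\le Ct^{-1/2}$. Theorem 1 with $\ell=0$ gives $d_t^b(x)\ge F_K(1,t)\ge ct^{-\beta}$. This proves the upper bound.

For the lower bound, take $x=(t\bmod2,0)$. Always asking slot 1 gives $d_t^\pi(x)\ge ct^{-1/2}$. The extremal rule for $x$ gives $d_t^b(x)\le S(1,t)\le Ct^{-\beta}$. □

### A.4 PROOF OF THEOREM 3

For $a>0$, put

$$\gamma(a)=\frac2{a^2}+\frac{Ma^2}{4\alpha}.$$

**Lemma A.2.** *There are $\theta\in(0,1/4]$ and $s_0,\eta,C_a>0$, depending only on $M,\alpha,a$, with the following property. Let $X$ have increments as in Theorem 3 and any starting point. If $s_0\le s\le t\le H$ are integers and $\|X_0-y\|_\infty\le a\sqrt t/2$, then*

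$$P\big(\|X_{t-s}-y\|_\infty\le a\sqrt s\big)\ge\eta\,(s/t)^\gamma.$$

*Here $\gamma=\gamma(a)$ if $t\le\theta H$, and $\gamma=\gamma(a)+C_a$ otherwise.*

*Proof.* Translate so that $y=0$. Define $J(\xi)=\prod_i(1-\xi_i^2/a^2)^2$ on $(-a,a)^M$, and $J=0$ elsewhere. Inside the cube, put $p_i=\xi_i^2/(a^2-\xi_i^2)$. Then $J=\prod_i(1+p_i)^{-2}$, and differentiation gives

$$\frac{\xi_i\partial_iJ}{J}=-4p_i,\qquad\frac{\partial_{ii}J}{J}=\frac4{a^2}(2p_i^2+p_i-1),\qquad\frac{|\partial_iJ|}{J}\le\frac4a(1+p_i).$$

Let $m_i$ and $v_i$ be the conditional first and second moments of $\Delta_i$. Only one coordinate moves, so the cross moments vanish and $\sum_iv_i\le1$. Using $v_i\ge\alpha$ and completing squares,

$$\gamma(a)+\frac1{2J}\sum_i\big(\xi_i\partial_iJ+v_i\partial_{ii}J\big)\ \ge\ \Psi:=\frac{2\alpha}{a^2}\sum_i\Big[2\Big(p_i-\frac{a^2}{4\alpha}\Big)^2+p_i\Big].$$

Each summand is positive on $[0,\infty)$ and grows quadratically. Thus $\Psi\ge c_a\sum_i(1+p_i)^2$ for some $c_a>0$.

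By (4), for $r\le H$,

$$\frac{\sqrt r}{J}\Big|\sum_im_i\partial_iJ\Big|\le\frac4a\sqrt{\frac rH}\sum_i(1+p_i).$$

For small enough $\theta$, this is at most $\Psi/2$ whenever $r\le\theta H$. For large enough $C_a$, it is at most $\Psi/2+C_a$ whenever $r\le H$. With the stated $\gamma$, for all $r\le t$ we obtain

$$D:=\gamma J+\frac12\sum_i\big(\xi_i\partial_iJ+v_i\partial_{ii}J\big)+\sqrt r\sum_im_i\partial_iJ\ \ge\ \frac{J\Psi}2.$$

The function $\Psi$ is bounded away from zero and tends to infinity as $J\to0$. We can therefore choose $\eta\le\frac12(9/16)^M$ so that $J\Psi/2\ge(\gamma+1)\eta$ whenever $J\ge\eta$, for both values of $\gamma$. Define

$$U(r,x)=r^{-\gamma}\big(J(x/\sqrt r)-\eta\big)_+.$$

Suppose $U(r,x)>0$. Then $\xi=x/\sqrt r$ lies in a fixed compact subset of the open cube, near which $J$ is a polynomial. Dropping the positive part at the next step and applying Taylor's theorem gives, for large $r$,

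$$\mathbb E\big[U(r-1,x+\Delta)\mid\text{past}\big]-U(r,x)\ \ge\ r^{-\gamma-1}(D-\gamma\eta)-O(r^{-\gamma-3/2}).$$

The remainder is uniform, and $D-\gamma\eta\ge\eta$. The right side is therefore nonnegative for $r\ge s_0$, with a suitable $s_0$. If $U(r,x)=0$, the left side is nonnegative automatically.

Hence $U(t-k,X_k)$ is a submartingale for $0\le k\le t-s$. Initially $J\ge(9/16)^M\ge2\eta$, so its first value is at least $\eta t^{-\gamma}$. Its last value is at most $s^{-\gamma}\mathbf 1\{\|X_{t-s}\|_\infty\le a\sqrt s\}$. □

*Proof of Theorem 3.* Let $a_*=(8\alpha/M)^{1/4}<2$, so that $\gamma(a_*)=\sqrt{2M/\alpha}$. Take $\theta$ from Lemma A.2 for $a_*$, and set

$$r=\lfloor\theta H\rfloor,\qquad s_1=\lfloor a_*^2r/(64K^2)\rfloor,\qquad s=\min\{r,\lfloor k^2/25\rfloor\}.$$

For large $H$ and $k_0$, both $s_1$ and $s$ exceed the thresholds needed below. Also $s_1\ge cH$ and $s\ge ck^2$. We proceed in three stages, conditioning on the past at each.

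1. Apply the lemma with $a=4K$ and with $(t-r+s_1,s_1)$ in place of $(t,s)$. The starting condition holds because $t-r+s_1\in[H/4,H]$. With probability at least $c$, we get $\|X_{t-r}-y\|_\infty\le4K\sqrt{s_1}\le a_*\sqrt r/2$.
2. Apply the lemma from time $t-r$, with $a=a_*$ and the pair $(r,s)$. With conditional probability at least $c(k^2/H)^{\gamma(a_*)}$, we get $\|X_{t-s}-y\|_\infty\le2\sqrt s$.
3. Over the last $s$ steps, each coordinate drifts by at most $s/\sqrt H\le\sqrt s$. The martingale part has mean squared Euclidean norm at most $s$. Its norm is therefore at most $2\sqrt s$ with conditional probability at least $3/4$.

On these three events, $\|X_t-y\|_\infty\le5\sqrt s\le k$. □

### A.5 PROOF OF THEOREM 4: UPPER BOUND

Write $\beta=\beta_+$. We claim that every lattice cube $Q$ of side $1\le k\le2\sqrt H$ that meets $B$ satisfies

$$\mu_b(Q)\ge c\,\frac HT\Big(\frac{k^2}H\Big)^\beta.\tag{10}$$

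Since $\mu_b(Q)=T^{-1}\sum_{t\le T}P(X_t\in Q)$, it suffices to prove $P(X_t\in Q)\ge c(k^2/H)^\beta$ for a constant fraction of the turns $t\in[3H/4,H]$. Let $y$ be a central site of $Q$. Then $\|y\|_\infty\le(K+2)\sqrt H$.

*Two slots.* The cube contains the $\ell_1$ ball about $y$ of radius $\ell=\lceil k/4\rceil-1$. For $t\le H$, the factor (1) is at least $(1-1/H)^{H/2}\ge1/2$. At turns of the right parity, apply Theorem 1 and (9), with $j=\ell+1\le\sqrt t$ and $R=3(K+2)$.

*Three or more slots.* Apply Theorem 3 with $K+2$ in place of $K$, taking $k_0$ to be an integer. This gives the claim if $\lfloor(k-1)/2\rfloor\ge k_0$.

Otherwise $k\le2k_0$, and we take $t\equiv\sum_iy_i\pmod2$. With probability at least $cH^{-\beta}$, the tally at time $t-Mk_0$ is within sup-distance $k_0$ of $y$. From there, some path of exactly $Mk_0$ steps ends at $y$. Each prescribed step has conditional probability at least $\alpha/4$. This completes the proof of (10).

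The bias of (2) is

$$\sum_Q\mu_\pi(Q)\big(\mathbb E_b[g\mid Q]-\mathbb E_\pi[g\mid Q]\big).$$

It is zero for $k=1$. Otherwise its absolute value is at most $LM(k-1)/\sqrt H$. By (10), the variance is at most

$$\frac1n\sum_Q\frac{\mu_\pi(Q)^2}{\mu_b(Q)}\le\frac C{n'}\Big(\frac H{k^2}\Big)^\beta.$$

The simulator-only estimate gives the first term of $\Phi$, and $k=1$ gives the second. The third term equals $L^2r^2$, where $r=(L^2n')^{-1/(2+2\beta)}$. If that term is the smallest, then $r\le1$. Taking $k=\lceil r\sqrt H\rceil$ bounds both the squared bias and the variance by $CL^2r^2$. □

### A.6 PROOF OF THEOREM 4: LOWER BOUND

Write $\beta=\beta_-$ and use the controllers of Section 4. For large $H$, we have $N\ge2$ and $N\asymp\sqrt H$.

*The candidate often ends at $y^\star$.* A question about slot $i$ increases $X_i^2$ by $1+2\delta X_i\tanh(\lambda X_i)\ge1$ in conditional mean. By optional stopping, settling a slot takes at most $N^2$ questions in expectation. Since $MN^2\le T/2$, all slots are settled in time with probability at least $1/2$. Sign symmetry then gives

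$$\mu_\pi(y^\star)\ge2^{-M-1}.\tag{11}$$

The tally never leaves $[-N,N]^M$, so Assumption 2 holds.

*The logger rarely ends nearby.* We show that, for all $\ell\ge0$,

$$\mu_b\{x:\|x-y^\star\|_1\le\ell\}\le C\,\frac HT\Big(\frac{(\ell+1)^2}H\Big)^\beta\qquad\text{provided }\ell\le N/2.\tag{12}$$

We may take $\ell$ to be an integer. Work first under $P^0$, and condition on the sequence of chosen groups. The groups then evolve independently. Each pair follows the rule of Theorem 1 with parameter $\alpha'=M\alpha/2$ and target $(N,N)$.

Suppose a pair receives $m\ge1$ questions. In (3), the dual walk starts at $(j,j)$ with $j\le\ell+1\le N$, and its first coordinate must end above $2N$. By (8), the pair ends within $\ell_1$ distance $\ell$ of $(N,N)$ with probability at most

$$C\Big(\frac{(\ell+1)^2}m\Big)^{\beta(\alpha')}e^{-cN^2/m}\le C\Big(\frac{(\ell+1)^2}{N^2}\Big)^{\beta(\alpha')}.$$

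The last bound is uniform in $m$. For $m=0$ the probability is zero.

A leftover slot performs a simple random walk. By symmetry and unimodality, its probability of being at $x$ is at most $1/(|x|+1)$ at every time. It therefore ends within $\ell$ of $N$ with probability at most $C(\ell+1)/N$. Multiplying over groups gives, for every $t$,

$$P^0\big(\|X_t-y^\star\|_1\le\ell\big)\le C\big((\ell+1)^2/H\big)^\beta.$$

On this event $|X_{t,i}|\le\sqrt H$. Since $\lambda\le2\delta\le2/\sqrt H$, the factor (1) is at most $Ce^{-\delta^2t/2}$. Finally,

$$\sum_{t=1}^Te^{-\delta^2t/2}\le\min\{T,2\delta^{-2}\}\le4H.$$

Averaging over $t$ proves (12).

*Two rating laws.* Let $\hat f=1/2$ and $h=c_0\sqrt{\Phi(\beta)}$, where $c_0\le1/2$ is a small constant. Compare $f_0=1/2$ with $f_1=1/2+g$, where

$$g(x)=\big(h-L\|x-y^\star\|_1/\sqrt H\big)_+.$$

For $L=\infty$, take $g=h\mathbf 1\{x=y^\star\}$. In both models, draw $Y$ independently of $z$ given the history. Both satisfy Assumption 3.

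The support of $g$ has radius at most $\ell=h\sqrt H/L\le c_0\sqrt H$, which is at most $N/2$ for small $c_0$. Histories and intents have the same law in both models. Also, $\mathrm{KL}(\mathrm{Ber}(1/2+g)\,\|\,\mathrm{Ber}(1/2))\le4g^2$. By (12) and the definition of $\Phi$, the divergence between the two samples is at most

$$Cn'h^2\max\{H^{-\beta},(h/L)^{2\beta}\}\le Cc_0^2.$$

Choose $c_0$ so that this is at most $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$. By (11), the two values differ by $d\ge2^{-M-1}h$. Under one of the two models, any estimator errs by at least $d/2$ with probability at least $1/4$. Hence $\mathcal R\ge d^2/16\ge c\,\Phi(\beta_-)$.

It remains to check the stated bound on $\beta_-$. Convexity gives $\arcsin x\le\pi x/(2\sqrt2)$ on $[0,1/\sqrt2]$, so $\beta(M\alpha/2)\ge1/\sqrt{M\alpha}$. Since $\lfloor M/2\rfloor\ge M/3$, we obtain $\beta_-\ge\frac13\sqrt{M/\alpha}$. □
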